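# Imbalance, spare capacity, and the optimal time to learn a doubly novel item

Claude

*Autonomous unpublished manuscript*

## Abstract

How quickly can gradient dynamics teach a trained deep linear network an item whose input and outcome are both new, without damaging what it knows? Bindra and Panwar (2026) exhibited an interference-free flow that takes time $\Theta(\varepsilon^{-(L-2)})$ at depth $L\ge3$ from residual weights of size $\varepsilon$. We determine how far this can be improved when the training data may be scheduled arbitrarily. Every schedule with bounded errors and outputs, at every width, needs time $\Omega(\varepsilon^{-\alpha_L})$, where $\alpha_3=1/2$ and $\alpha_L=2-1/\lfloor(L-1)/2\rfloor$ for $L\ge4$. In networks with at least two stored modes and one spare direction per level, this bound is attained for almost every direction of the residual. The optimal exponent is therefore **below two at every depth**. The attaining schedule keeps old outputs within any prescribed positive tolerance and ends with an exact fit and zero interference. It uses small cyclic distortions of old memories to pump weight into the spare directions. A two-parameter law interpolates between the two exponents and shows exactly when $L-2$ is optimal.

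## 1 Introduction

A linear network that stores $k$ modes must raise its rank to retain them while acquiring a new cue with a new outcome. Bindra and Panwar (2026) call such an item *type D*. Their Theorem 6 shows that it places a balanced network at a saddle. For $L\ge3$, each direction of negative curvature disturbs an old output, and the flow along an aligned spare path of weight $\varepsilon$ takes time $\Theta(\varepsilon^{-(L-2)})$. These statements concern local curvature and one trajectory. They leave a global question open: *over all ways of training the network by gradient flow, what is the least time in which the item can be learned safely?*

Three lines of work are relevant. Analyses of saddle escape find the exponent $L-2$ when $L$ layers start small (Saxe et al., 2014; Jacot et al., 2021; Rawal and DeWeese, 2026). Work on matrix factorisation shows that small singular values move slowly under exact balance (Arora et al., 2019b), with perturbative extensions to approximate balance (Arora et al., 2019a; Razin and Cohen, 2020). Studies of varying losses describe reachable weights through Lie brackets and conservation laws, without estimating travel times (Li et al., 2022; Marcotte et al., 2023). The first two lines suggest an exponent that grows with depth. We show that the optimal exponent stays bounded.

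There are three main contributions.

1. **A speed limit for all schedules** (Theorem 1). We bound the velocity of every singular value of every level in terms of the imbalance. This gives a width-independent lower bound on the time needed to raise the rank.
2. **A matching construction** (Theorem 2, Corollary 1). A cyclic schedule attains the bound up to a constant factor while keeping old outputs within any fixed tolerance.
3. **The price of exact retention** (Proposition 1). If old outputs may never move at all, the exponent grows at least linearly with depth.

Table 1 lists the scope of each result. All proofs are in the Supplementary Information (SI).

**Table 1.** Results and their scope.

| Result | Scope | Kind of statement |
|---|---|---|
| Theorem 1, speed limit | A0; any widths | lower bound for every schedule |
| Theorem 2, attainment | A0–A2, A3′; regular weights | matching upper bound |
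| Corollary 1, optimal time | A0–A2, A3′; almost every residual | exact order |
| Proposition 1, exact retention | A0–A2, A3′ | lower bound |

## 2 Setting and training schedules

**Network and item.** The network computes $F=W_{L:1}$, where $W_l\in\mathbb R^{n_l\times n_{l-1}}$, $L\ge3$ and $W_{b:a}:=W_b\cdots W_a$. Empty products are identities. We write $\|\cdot\|$ for the Euclidean or operator norm and $\sigma_i$ for the $i$-th largest singular value. Training starts near a stored network $W^{\rm old}$ with map $F_0$.

**Assumptions.**

- **A0.** The network is linear and has no biases.
- **A1.** The stored network is balanced: $W_{l+1}^{{\rm old}\top}W_{l+1}^{\rm old}=W_l^{\rm old}W_l^{{\rm old}\top}$.
- **A2.** $F_0=USV^\top$ has rank $k$ and singular values $s_1>\dots>s_k>0$.
- **A3.** Every $n_l$ is at least $n:=k+1$.
- **A3′.** $k\ge2$ and every $n_l$ equals $n$.

The new item has a unit input $x\perp\operatorname{span}V$ and a nonzero target $y\perp\operatorname{span}U$. The desired map is $F_*:=F_0+yx^\top$. Under A1–A2, $W_l^{\rm old}=R_{l+1}S^{1/L}R_l^\top$, where each $R_l$ has orthonormal columns, $R_1=V$ and $R_{L+1}=U$ (Bindra and Panwar, 2026, Lemma S3). Under A3 we may therefore choose orthonormal bases in which
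$$W_l^{\rm old}=\operatorname{diag}(a^0,0),\qquad a_i^0=s_i^{1/L},\qquad x=e_n,\qquad y=\|y\|e_n .$$

**Learning rule.** A *schedule* is a piecewise continuous matrix function $G(t)$ with $\|G(t)\|\le1$. It drives the flow
$$\dot W_l=W_{L:l+1}^\top\,G(t)\,W_{l-1:1}^\top .\tag{1}$$
Gradient flow on any time-dependent loss $\ell_t(F)$ has this form, with $G=-\nabla\ell_t(F)$. This includes replay and adaptive curricula, and the bound on $G$ fixes the unit of time. Conversely, every schedule is squared-loss training on the inputs $e_i$ with targets $(F(t)+G(t))e_i$.

**Definition 1 (Safe learning time).** A schedule is *$\delta$-safe* if $F(t)$ always lies within $\delta$ of the segment from $F_0$ to $F_*$. The time $T_\delta$ is the infimum of the durations of $\delta$-safe schedules that end with $F=F_*$.

Such a schedule keeps the output for every unit input in $\operatorname{span}V$ within $\delta$ of its stored value, and restores it exactly at the end.

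**Imbalance and spare weight.** The matrices $D_l:=W_{l+1}^\top W_{l+1}-W_lW_l^\top$ are constant under (1), as differentiation shows (Arora et al., 2018; Du et al., 2018). Define
$$\Delta:=\max_l\|D_l\|,\qquad \omega_l:=\sigma_{k+1}(W_l(0)),\qquad \omega:=\min_l\omega_l .$$
Put $r:=\lfloor(L-1)/2\rfloor$. Let $\alpha_3:=1/2$ and $\alpha_L:=2-1/r$ for $L\ge4$. With $0^0=1$, the rate that governs our results is
$$\mathcal R(\omega,\Delta):=\omega^{L-2}+\Delta\,\omega^{r-1}+\Delta^{\alpha_L}.$$

## 3 The speed limit

**Theorem 1 (Speed limit).** Assume A0 and let $M\ge1$. There are $c,C>0$, depending only on $L$ and $M$, such that the following hold along every schedule with $\|F(t)\|\le M$ and $\Delta\le1$.

(a) (Velocity.) Every singular value $m(t)=\sigma_i(W_l(t))$ satisfies, for almost all $t$,
$$|\dot m|\le C\,(\Delta+\mu^{l-1})(\Delta+\mu^{L-l}),\qquad \mu:=m+\sqrt\Delta .$$

(b) (Time to raise the rank.) If $0<\omega+\Delta\le c$ and $\sigma_{k+1}(F(T))\ge1/M$, then
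$$T\ge c/\mathcal R(\omega,\Delta).$$

The two factors in (a) bound the activity and the error that reach a singular direction. Each signal can travel along the weak path, losing a factor $\mu$ per level, or leak in from the strong modes at order $\Delta$.

The theorem needs no spectral gap, and it permits complete forgetting at intermediate times. A residual of size $\varepsilon$ has $\omega,\Delta=O(\varepsilon)$, so raising the rank always takes time $\Omega(\varepsilon^{-\alpha_L})$.

## 4 Attaining the limit

### 4.1 Old memories as a pump

For a middle level, Theorem 1a allows a velocity $\Delta^2$ regardless of depth. Attaining the time bound requires this leakage to accumulate in the same direction at all levels over a very long time. The following condition makes that possible.

**Definition 2 (Regular weights).** Assume A3′ and put $g_l:=\omega_{l+1}^2-\omega_l^2$. The initial weights are *$\kappa$-regular* if

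1. $\sigma_n(D_l-g_lI)\ge\kappa\Delta$ for $1\le l<L$, and
2. $\det F(0)>0$ or $\omega_1^2\le\kappa\Delta/4$.

**Theorem 2 (Attainment).** Assume A0–A2 and A3′, and fix $\delta,\kappa\in(0,1]$. There are $\eta,C>0$ such that all $\kappa$-regular weights with $\max_l\|W_l(0)-W_l^{\rm old}\|\le\eta$ and $\omega+\Delta>0$ satisfy
$$T_\delta\le C/\mathcal R(\omega,\Delta).$$

Informally, imbalance tilts the spare direction of each level into the old modes of its neighbours, so errors on old items move the spare weights. Changing the strength of an old mode and changing it back has no net effect at leading order. With two old modes, however, one can rotate them into each other at one set of strengths and rotate back at another. This leaves a net displacement.

The proof shows that such cycles, together with small errors that are novel on one side only, steer the $L$ spare weights independently. Conservation of $D_l$ keeps the tilt from being used up. For $L\ge5$, whenever the pump is used, the whole map stays within $\delta$ of $F_0$ until a final phase of bounded duration writes the item.

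### 4.2 The optimal learning time

Consider the aligned spare path of Bindra and Panwar with an additional perturbation:
$$W_l(0)=W_l^{\rm old}+\varepsilon\,e_ne_n^\top+\rho Z_l .\tag{2}$$

**Corollary 1 (Optimal time).** Assume A0–A2 and A3′, and fix $\delta\in(0,1]$. For Lebesgue-almost every $(Z_1,\dots,Z_L)$,
$$T_\delta=\Theta\!\left(\frac1{\varepsilon^{L-2}+\rho\,\varepsilon^{r-1}+\rho^{\alpha_L}}\right),$$
uniformly over sufficiently small $\varepsilon,\rho\ge0$, not both zero. Under A3 with $k\ge2$, the same holds for almost every $Z$ supported on the first $n$ coordinates.

For $\rho=0$, no schedule improves on the aligned flow by more than a constant factor. Comparing terms shows that $\varepsilon^{-(L-2)}$ remains the optimal order exactly when $\rho=O(\varepsilon^{\max\{2,\lfloor L/2\rfloor\}})$. For a purely random residual ($\varepsilon=0$), the optimal time is $\Theta(\rho^{-\alpha_L})$.

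**Table 2.** The exponent $p$ in $T_\delta=\Theta(\varepsilon^{-p})$.

| Depth $L$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|---|---|---|
| $\rho=0$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | $\infty$ |
| $\rho=\varepsilon^2$ | 1 | 2 | 3 | 3 | 10/3 | 10/3 | 7/2 | 7/2 | 4 |
| $\rho=\varepsilon$ | 1/2 | 1 | 3/2 | 3/2 | 5/3 | 5/3 | 7/4 | 7/4 | 2 |

### 4.3 Exact retention is slow

**Proposition 1 (Exact retention).** Assume A0–A2, A3′ and (2), with $Z$ and $M$ fixed and $\varepsilon+\rho>0$ sufficiently small. Suppose that $F(t)V=F(0)V$ and $\|F(t)\|\le M$ for all $t$, and that $\sigma_n(F(T))\ge1/M$. Then
$$T\ge c\,(\varepsilon^2+\rho)^{-(L-2)/2}.$$

For $L\ge6$ we have $(L-2)/2>\alpha_L$. At these depths, any fixed positive tolerance improves the exponent for a random residual.

## 5 Discussion

### 5.1 Relation to prior and recent work

Theorem 6 of Bindra and Panwar (2026) is the closest result. Corollary 1 shows that its escape time is optimal for exactly aligned residuals and far from optimal for generic ones.

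At $\Delta=0$, Theorem 1a reduces to the bound implied by the singular-value equation of Arora et al. (2019b). Razin and Cohen (2020) treat small imbalance by comparison with balanced weights. The new feature here is the product form, whose middle-level error is of order $\Delta^2$. An error of order $\Delta$ could not give an exponent above one.

Imbalance is also known to guarantee convergence rates (Min et al., 2023; arXiv:2612.47420). By homogeneity, a lower bound on the tangent kernel based on imbalance alone scales as $\Delta^{L-1}$. Rawal and DeWeese (2026) obtain exponents independent of total depth when only a few layers start small. In our setting the spare path is small at every level.

The view of time-dependent losses as controls, and the failure of their gradient fields to commute, appear in Li et al. (2022). Kerr Winter and Janssen (2026) observed that cyclic perturbations leave traces in trained weights. Our construction borrows two classical ideas: net motion from cyclic changes of shape (Shapere and Wilczek, 1989) and linearisation around a closed trajectory, which is the return method of Coron (1992).

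### 5.2 Limitations

**Analytical assumptions.** The results concern linear networks under gradient flow with a common learning rate. Finite steps do not conserve $D_l$. The lower bound holds at every width and, for $k\ge2$, is attained at every width. Attainment for almost every unrestricted residual is proved only under A3′. The optimal time for a single stored mode remains open.

**Nature of the schedule.** The construction reads the current weights and distorts the targets deliberately. We do not claim that ordinary replay or random label noise attains the bound. Its constants depend on depth, spectrum, item strength, regularity and tolerance.

### 5.3 Conclusion

Learning a doubly novel item safely takes a time that diverges as the residual weights vanish, whatever the schedule. Under exact balance, or exact retention, the exponent grows with depth. With a generic imbalance and any fixed positive tolerance, the optimal exponent in the networks considered here is $\alpha_L<2$.

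# Supplementary Information

## S1 Proofs of the main results

Constants $c,C>0$ may change between occurrences. They never depend on $\omega$, $\Delta$ or time.

### S1.1 Approximate balance

The first lemma is standard (compare Arora et al., 2019a).

**Lemma S1.** For all $i$ and $l$, $|\sigma_i(W_{l+1})^2-\sigma_i(W_l)^2|\le\Delta$. If $\Delta\le1$ and $\|F\|\le M$, then $\|W_l\|\le C$ and $|\sigma_i(F)^2-\sigma_i(W_L)^{2L}|\le C\Delta$, where $C=C(L,M)$.

*Proof.* The first claim is Weyl's inequality. Let $B=\max_l\|W_l\|$. Telescoping gives
$$\|(W_lW_l^\top)^l-(W_{l+1}^\top W_{l+1})^l\|\le l\Delta B^{2l-2}.$$
Multiplying by $W_{l+1}$ on the left and its transpose on the right, and inducting on $l$, yields
$$\|FF^\top-(W_LW_L^\top)^L\|\le L^2\Delta B^{2L-2}.$$
If $B^2\ge L$, it follows that $(B^2-L)^L\le M^2+L^2B^{2L-2}$. This bounds $B$, and Weyl's inequality gives the last claim. ∎

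### S1.2 The speed limit

*Proof of Theorem 1.* (a) The function $m$ is Lipschitz. Where it is differentiable, either $m=\dot m=0$, or first-order perturbation theory gives $\dot m=p^\top\dot W_lq$ for unit vectors with $W_lq=mp$ and $W_l^\top p=mq$. In the latter case, by (1),
$$|\dot m|\le\|W_{L:l+1}\,p\|\;\|W_{l-1:1}^\top q\|.$$

To bound the second factor, put
$$Y_j:=W_{l-1-j},\qquad z_0:=q,\qquad z_{j+1}:=Y_j^\top z_j,\qquad h_j:=(Y_jY_j^\top-m^2I)z_j .$$
We have $\|Y_jY_j^\top-Y_{j-1}^\top Y_{j-1}\|\le\Delta$ and $Y_{-1}^\top Y_{-1}q=m^2q$. Hence $\|h_0\|\le\Delta$ and $\|z_1\|^2\le m^2+\Delta\le\mu^2$. The weights are bounded by Lemma S1, so
$$h_{j+1}=(Y_j^\top Y_j-m^2I)Y_j^\top z_j+O(\Delta)=Y_j^\top h_j+O(\Delta).$$
Thus $\|h_j\|\le C\Delta$ for every $j$. Next,
$$\|z_{j+2}\|^2\le\|Y_jz_{j+1}\|^2+\Delta\|z_{j+1}\|^2,\qquad Y_jz_{j+1}=m^2z_j+h_j .$$
Therefore
$$\|z_{j+2}\|\le\mu^2\|z_j\|+\mu\|z_{j+1}\|+C\Delta .$$
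Induction gives $\|z_j\|\le C(\Delta+\mu^j)$. Taking $j=l-1$ bounds the second factor. The same argument for the transposed network bounds the first by $C(\Delta+\mu^{L-l})$.

(b) Apply (a) to $m=\sigma_{k+1}(W_{r+1})$. Let $\nu:=\max\{\omega,\Delta^{1/2},\Delta^{1/r}\}$ and $K:=\sqrt L+2$. By Lemma S1, $\mu(0)\le K\nu$, while $\mu(T)$ exceeds a positive constant when $\Delta$ is small. So $\mu$ crosses $[K\nu,2K\nu]$ once $\omega+\Delta$ is small enough.

Since $\Delta\le\nu^r$, on that interval $|\dot\mu|\le C\nu^r(\Delta+\nu^{L-1-r})$. Consequently
$$T\ge\frac{c}{\Delta\nu^{r-1}+\nu^{L-2}} .$$
The denominator is at most $2\mathcal R(\omega,\Delta)$:

- If $\nu=\omega$, this is immediate.
- If $\nu\ne\omega$ and $r=1$, then $\nu=\Delta^{1/2}$ and the denominator is $\Delta+\Delta^{\alpha_L}$.
- If $\nu\ne\omega$ and $r\ge2$, then $\nu=\Delta^{1/r}$. The denominator is at most $2\Delta^{2-1/r}$ because $L-2\ge2r-1$. ∎

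### S1.3 Motion in singular frames

From here on assume A0–A2 and A3′. In S1.3 and S1.4, also assume $\Delta>0$.

Write $W_l=P_l\Sigma_lQ_l^\top$, where $P_l,Q_l$ are rotations, initially near $I$, and $\Sigma_l$ is diagonal. Its last entry $m_l$, the *spare weight*, has the sign of $\det W_l$. Differentiation gives
$$X_l:=P_l^\top\dot W_lQ_l=\dot\Sigma_l+(P_l^\top\dot P_l)\Sigma_l-\Sigma_l(Q_l^\top\dot Q_l).$$
Drop the level index and denote the diagonal entries of $\Sigma$ by $\varsigma_i$. Then $\dot\varsigma_i=X_{ii}$ and, for $i\ne j$,
$$(P^\top\dot P)_{ij}=\frac{\varsigma_jX_{ij}+\varsigma_iX_{ji}}{\varsigma_j^2-\varsigma_i^2},\qquad (Q^\top\dot Q)_{ij}=\frac{\varsigma_iX_{ij}+\varsigma_jX_{ji}}{\varsigma_j^2-\varsigma_i^2}.\tag{S1}$$
The factorisation continues smoothly while the $\varsigma_i^2$ are distinct, including through $m_l=0$.

We use the following notation.

- The vector $a\in\mathbb R^k$ lists the top $k$ singular values of $W_1$. We set $a_n:=0$.
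- $P_0:=Q_1$ and $\Omega_l:=P_l^\top\dot P_l$ for $0\le l\le L$. The leading $k\times k$ block of $\Omega_l$ is $\Omega_l^\circ$.
- For $0<l<L$, the *tilt* $d_l\in\mathbb R^k$ has entries $d_{l,i}:=(P_l^\top D_lP_l)_{in}/\Delta$. We set $d_0=d_L=0$.

Finally, define
$$\pi_l^-:=\prod_{j<l}m_j,\qquad \pi_l^+:=\prod_{j>l}m_j,\qquad w_l(m):=\Delta\big(\Delta+|\pi_l^-|+|\pi_l^+|\big),$$
$$\tilde m_l:=m_l-\frac{\Delta^2}{3}\sum_{i\le k}a_i^{-3}d_{l,i}\,d_{l-1,i}.$$

**Lemma S2 (Equations of motion).** Let $a$ lie in a fixed closed ball about $a^0$ on which its entries are positive and distinct. Let $\Delta+\max_l|m_l|\le\xi$, with $\xi$ small. Apply $G=P_L\Gamma P_0^\top$, where $\Gamma$ is bounded and $\Gamma_{nn}=0$. Then
$$\dot a_i=a_i^{L-1}\Gamma_{ii}+O(\xi)\quad(i\le k),\qquad \dot d_l=-\Omega_l^\circ d_l+O(\xi),\tag{S2}$$
$$(\Omega_l)_{ij}=\frac{a_i^{L-l}a_j^{l}\,\Gamma_{ij}+a_i^{l}a_j^{L-l}\,\Gamma_{ji}}{a_j^2-a_i^2}+O(\xi)\qquad(i\ne j,\ i,j\le n).\tag{S3}$$
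With all sums running over indices at most $k$,
$$\begin{aligned}\dot{\tilde m}_l={}&\frac{\Delta^2}{3}\sum_{i\ne j}a_i^{L-l-3}a_j^{l-4}\Big[(a_i^2+a_j^2)d_{l,j}d_{l-1,i}-2a_ia_jd_{l,i}d_{l-1,j}\Big]\Gamma_{ij}\\&+\Delta\pi_l^-\sum_ia_i^{L-l-2}d_{l,i}\Gamma_{in}-\Delta\pi_l^+\sum_ja_j^{l-3}d_{l-1,j}\Gamma_{nj}+O(\xi w_l).\end{aligned}\tag{S4}$$
If condition 1 of Definition 2 holds, $0<l<L$, and
$$|m_{l+1}^2-m_l^2-g_l|\le\kappa\Delta/2,\tag{S5}$$
then $\kappa/2\le\|d_l\|\le1$.

*Proof.* **Adjacent frames.** Let $H_l:=Q_{l+1}^\top P_l$. The definition of $D_l$ gives
$$\Sigma_{l+1}^2H_l-H_l\Sigma_l^2=H_l\,P_l^\top D_lP_l .\tag{S6}$$
By Lemma S1, the first $k$ diagonal entries of every $\Sigma_l$ are $a_i+O(\Delta)$. So the off-diagonal entries of $H_l$ are $O(\Delta)$. By orthogonality and continuity, its diagonal entries are $1+O(\Delta^2)$. The $(i,n)$ and $(n,i)$ entries of (S6) now give
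$$(H_l)_{in}=\Delta a_i^{-2}d_{l,i}+O(\Delta\xi),\qquad (H_l)_{ni}=-\Delta a_i^{-2}d_{l,i}+O(\Delta\xi).\tag{S7}$$

The $(n,n)$ entry gives $(P_l^\top D_lP_l)_{nn}=m_{l+1}^2-m_l^2+O(\Delta^2)$. Under (S5), therefore,
$$\kappa^2\le\Delta^{-2}\|(D_l-g_lI)P_le_n\|^2\le\|d_l\|^2+(\kappa/2+O(\Delta))^2 .$$
This proves the lower bound on $\|d_l\|$. The upper bound follows from $\|D_l\|\le\Delta$.

**Old modes and tilts.** By (1), $X_l=B_l^\top\Gamma A_l^\top$, where
$$B_l=\Sigma_LH_{L-1}\cdots\Sigma_{l+1}H_l,\qquad A_l=H_{l-1}\Sigma_{l-1}\cdots H_1\Sigma_1,\qquad B_L=A_1=I .$$
Hence $(X_l)_{ij}=a_i^{L-l}a_j^{l-1}\Gamma_{ij}+O(\xi)$. This gives the equation for $a$ and, through (S1), equation (S3).

For $0<l<L$, (S3) shows that $(\Omega_l)_{in}=O(\xi)$. Since $D_l$ is constant, the matrix $\tilde D=P_l^\top D_lP_l$ has derivative $\tilde D\Omega_l-\Omega_l\tilde D$. Its last column gives the equation for $d_l$.

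**Spare weights.** By (S7),
$$B_le_n=\pi_l^+e_n+\Delta\sum_ia_i^{L-l-2}d_{l,i}e_i+O(\Delta\xi),$$
$$A_l^\top e_n=\pi_l^-e_n-\Delta\sum_ja_j^{l-3}d_{l-1,j}e_j+O(\Delta\xi).$$
Indeed, after the first factor $\Sigma$ has acted, each vector has norm $O(\xi)$. Every later factor $H$ then changes it by only $O(\Delta\xi)$.

Now $\dot m_l=(B_le_n)^\top\Gamma(A_l^\top e_n)$. Since $\Gamma_{nn}=0$, this equals the second line of (S4) plus
$$-\Delta^2\sum_{i,j}a_i^{L-l-2}a_j^{l-3}d_{l,i}d_{l-1,j}\Gamma_{ij}.\tag{S8}$$

Differentiate $\tilde m_l-m_l$ using (S2). Errors of size $O(\Delta^2\xi)$ are absorbed in $O(\xi w_l)$. The terms containing $\dot a$ cancel the terms $i=j$ of (S8). The terms containing $\dot d$ contribute
$$-\frac{\Delta^2}{3}\sum_{i\ne j}d_{l,i}d_{l-1,j}\Big[a_j^{-3}(\Omega_l)_{ij}-a_i^{-3}(\Omega_{l-1})_{ij}\Big].$$
By (S3), the bracket equals
$$-a_i^{L-l-2}a_j^{l-3}\Gamma_{ij}-a_i^{l-4}a_j^{L-l-3}(a_i^2+a_j^2)\Gamma_{ji}+O(\xi).$$
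Add the terms $i\ne j$ of (S8), and exchange $i$ and $j$ in the terms containing $\Gamma_{ji}$. The result is the first line of (S4). ∎

### S1.4 The pump

**Lemma S3 (Steering the spare weights).** For $\delta,\kappa\in(0,1]$ there are $\eta_0,C_0>0$ with the following property. Suppose that $\max_l\|W_l(0)-W_l^{\rm old}\|\le\eta_0$ and that condition 1 of Definition 2 holds. Let $\gamma:[0,N]\to[-\eta_0,\eta_0]^L$ be a Lipschitz path with $\gamma(0)=m(0)$ and
$$|\dot\gamma_l|\le w_l(\gamma),\qquad |\gamma_{l+1}^2-\gamma_l^2-g_l|\le\kappa\Delta/4.\tag{S9}$$
Then some schedule of duration at most $C_0(N+1)$ keeps $\|F-F_0\|\le\delta$ and ends with $\|m-\gamma(N)\|_\infty\le C_0\Delta$.

*Proof.* We choose a radius $\theta$, then a small amplitude $\tau$, and finally $\eta_0\ll\tau^2$. Implied constants may depend on $\theta$ and $\kappa$, but not on $\tau$ or $\eta_0$.

Take $\theta$ so that on the ball $\|a-a^0\|\le2\theta$ the entries of $a$ are positive and distinct and satisfy $|a_i^L-s_i|\le\delta/2$. We use Lemma S2 on this ball with $\xi=\tau^2$, and we assume (S5). Step 5 verifies these hypotheses.

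**Step 1: independent controls.** Consider the following linear forms in the off-diagonal entries of $\Gamma$. Their coefficients are rational functions of $a$.

The first family consists of the fractions in (S3). We take $i<j\le n$ when $l\in\{0,L\}$, and $i<j\le k$ when $0<l<L$. The other three families are, for $1\le l\le L$,
$$\sum_{i\ne j}a_i^{L-l-3}a_j^{l-4}(a_i-a_j)^2\Gamma_{ij},\qquad\sum_ia_i^{L-l-2}\Gamma_{in},\qquad\sum_ja_j^{l-3}\Gamma_{nj},\tag{S10}$$
with summation indices at most $k$.

These forms are linearly independent over $\mathbb R$. To see this, suppose that a combination with constant weights vanishes identically.

- For $i<j\le k$, the coefficient of $\Gamma_{ij}$ combines the functions $a_i^{L-l}a_j^l/(a_j^2-a_i^2)$, of degree $L-2$, with the functions $a_i^{L-l-3}a_j^{l-4}(a_i-a_j)^2$, of degree $L-5$. The two homogeneous parts vanish separately. After removing a common factor, each involves distinct Laurent monomials, so all their weights vanish. This uses $k\ge2$.
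- The coefficient of $\Gamma_{in}$ combines the distinct powers $a_i^{L-2}$ and $a_i^{L-l-2}$, $1\le l\le L$.
- The coefficient of $\Gamma_{ni}$ combines the distinct powers $a_i^{L-2}$ and $a_i^{l-3}$, $1\le l\le L$.

So every weight is zero.

Independent rational functions remain independent on the ball $\|a-a^0\|<\theta$, and hence on some finite subset of it. Fix a smooth curve $\bar a:[0,1]\to\mathbb R^k$ in this ball that visits that subset and has $\bar a(0)=\bar a(1)=a^0$.

Integrating the forms along $\bar a$ gives independent linear functionals of a smooth off-diagonal control $\Gamma(t)$. Collect those from (S3) into skew matrices $\Xi_l$, of size $n$ for $l\in\{0,L\}$ and size $k$ otherwise. Call those from (S10) $J_l^0,J_l^-,J_l^+$, respectively. By fixing a linear right inverse, we can realise any values of size $O(\tau)$ for all these functionals with a control of supremum norm $O(\tau)$.

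**Step 2: one cycle.** Suppose that at the start of a cycle
$$\|a-a^0\|\le\tau,\qquad\|P_0-I\|\le\tau,\qquad\|P_L-I\|\le\tau.\tag{S11}$$
This holds initially. Measuring $t\in[0,1]$ from the start of the cycle, apply
$$\Gamma_{ii}=a_i^{1-L}\big(\dot{\bar a}_i(t)+a_i^0-a_i(0)\big)\qquad(i\le k).$$
Choose the off-diagonal control with $\Xi_0=-\log P_0(0)$ and $\Xi_L=-\log P_L(0)$. The other functionals receive values of size $O(\tau)$, specified below.

By (S2), $a(t)=\bar a(t)+O(\tau)$ and $a(1)=a^0+O(\tau^2)$. By (S3), $\Omega_l=O(\tau)$, and its integral agrees with $\Xi_l$ up to $O(\tau^2)$ on the relevant block. Thus $P_0(1)$ and $P_L(1)$ equal $I+O(\tau^2)$. For small $\tau$, (S11) holds again at the end of the cycle.

Equations (S2) and (S4), with $w_l\le3\Delta$ and $\tilde m_l-m_l=O(\Delta^2)$, also give
$$d_l(t)=d_l(0)+O(\tau),\quad d_l(1)=e^{-\Xi_l}d_l(0)+O(\tau^2),\quad m(t)=m(0)+O(\tau\Delta),\tag{S12}$$
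where $0<l<L$.

**Step 3: aligning the tilts.** Let $\mathbf 1\in\mathbb R^k$ be the all-ones vector, and let $\phi_l$ be its angle with $d_l$. In every cycle, choose $\Xi_l$ for $0<l<L$ so that $e^{-\Xi_l}$ is a plane rotation turning $d_l$ towards $\mathbf 1$ by $\min\{\phi_l,\tau\}$. Since $\|d_l\|\ge\kappa/2$, the new angle is $\max\{\phi_l-\tau,0\}+O(\tau^2)$.

Begin with cycles in which every $J$ is zero. After at most $2\pi/\tau+1$ of them, all angles are at most $\tau$. This remains true at the start of every later cycle. By (S12), the offset $o:=\tilde m-\gamma(0)$ at the end of these initial cycles is $O(\Delta)$, with a constant independent of $\tau$.

**Step 4: tracking the path.** During each later cycle,
$$d_l(t)=\|d_l(0)\|\,\mathbf 1/\sqrt k+O(\tau),\qquad\pi_l^\pm(t)=\pi_l^\pm(0)+O(\tau\Delta).$$
Every explicit term of (S4) contains an off-diagonal entry of $\Gamma$, which is $O(\tau)$. Integration therefore gives
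$$\tilde m_l(1)-\tilde m_l(0)=\frac{\Delta^2\|d_l\|\|d_{l-1}\|}{3k}J_l^0+\frac{\Delta\pi_l^-\|d_l\|}{\sqrt k}J_l^--\frac{\Delta\pi_l^+\|d_{l-1}\|}{\sqrt k}J_l^++O(\tau^2w_l),\tag{S13}$$
with coefficients evaluated at the start of the cycle.

At least one of the three coefficients has magnitude at least $cw_l$. For $1<l<L$, this follows from the lower bound on the tilts. For $l=1$ and $l=L$, use also $\pi_1^-=\pi_L^+=1$. We can thus prescribe increments of size $O(\tau w_l)$ at all levels simultaneously, with errors $O(\tau^2w_l)$.

On $[-1,1]^L$ we have $w_l\ge\Delta^2$ and $|w_l(m)-w_l(m')|\le L\Delta\|m-m'\|_\infty$. So the values of $w_l$ at points $O(\Delta)$ apart agree up to a constant factor.

Extend $\gamma$ as a constant beyond $N$. We claim that after $j$ tracking cycles,
$$|\tilde m_l-o_l-\gamma_l(j\tau)|\le\tau\,w_l(\gamma(j\tau))\qquad\text{for all }l.\tag{S14}$$
This holds for $j=0$. If it holds for $j$, then $m$ and all points $\gamma(s)$ with $j\tau\le s\le(j+1)\tau$ are within $O(\Delta)$ of each other. By (S9) and (S14), the increment needed to reach $o_l+\gamma_l((j+1)\tau)$ is $O(\tau w_l)$. Prescribe it in (S13). The remaining error is $O(\tau^2w_l)$, which proves (S14) for $j+1$ when $\tau$ is small. Stop after $\lceil N/\tau\rceil$ tracking cycles.

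**Step 5: validity and duration.** As long as the hypotheses of Lemma S2 and (S5) hold, the preceding estimates keep $m$ within $C\Delta$ of a point of $\gamma$. Also $\Delta\le C\eta_0$. Choosing $\tau$ and then $\eta_0$ small, we obtain
$$\|a-a^0\|\le\theta+C\tau<2\theta,\qquad\Delta+\max_l|m_l|\le C\eta_0<\tau^2,$$
$$|m_{l+1}^2-m_l^2-g_l|\le\kappa\Delta/4+C\eta_0\Delta<\kappa\Delta/2 .$$
These inequalities are strict, so by continuity the hypotheses never fail.

Throughout, $F=\operatorname{diag}(\bar a_1^L,\dots,\bar a_k^L,0)+O(\tau)$, which is within $\delta$ of $F_0$. There are at most $(2\pi+N)/\tau+2$ cycles, and $\|G\|=\|\Gamma\|$ is bounded. Since (1) is linear in $G$, slowing down by a constant factor gives $\|G\|\le1$. ∎

### S1.5 Writing the item

**Lemma S4 (Straight-line completion).** There is $\delta_1>0$ with the following property. Suppose that $\Delta\le1$, $\|F(0)-F_0\|\le\delta_1$ and $\zeta:=\det F(0)>0$. Then a schedule follows $F_\lambda:=(1-\lambda)F(0)+\lambda F_*$ from $\lambda=0$ to $\lambda=1$ with
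$$\dot\lambda\ge c\Lambda,\qquad\Lambda:=\sum_l\prod_{j\ne l}\sigma_n(W_j)^2 .$$
The time remaining at $\lambda$ is at most $C(\zeta+\lambda)^{-(1-2/L)}$.

*Proof.* Equation (1) gives $\dot F=\mathcal K(G)$, where $\mathcal K$ is self-adjoint and
$$\langle G,\mathcal K(G)\rangle=\sum_l\|W_{L:l+1}^\top GW_{l-1:1}^\top\|_F^2\ge\Lambda\|G\|_F^2 .$$
With $E:=F_*-F(0)$, take $G=\Lambda\,\mathcal K^{-1}(E)/\|E\|_F$. Then $\|G\|\le1$, the map follows $F_\lambda$, and $\dot\lambda=\Lambda/\|E\|_F$.

When $F(0)=F_0$, the derivative of $\det F_\lambda$ is the positive constant $\|y\|\det S$. By continuity it is at least half that value on $[0,1]$ when $\delta_1$ is small. Hence $\det F_\lambda\ge c(\zeta+\lambda)$.

The weights are bounded by Lemma S1, so $\det F\le C\prod_j\sigma_n(W_j)$. The arithmetic–geometric mean inequality gives
$$\Lambda\ge L\Big(\prod_j\sigma_n(W_j)\Big)^{2-2/L}\ge c(\zeta+\lambda)^{2-2/L}.$$
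The flow therefore exists until $\lambda=1$, and integration gives the time bound. ∎

This schedule is $\delta$-safe whenever $\|F(0)-F_0\|\le\delta$. In our applications the top $k$ singular values of each level are bounded below. So if all spare weights are at least $u>0$, then $\zeta\ge cu^L$ and
$$\text{completion takes time at most }Cu^{-(L-2)}.\tag{S15}$$

### S1.6 Attainment, optimal time and exact retention

*Proof of Theorem 2.* We may assume $\delta\le\delta_1$. Take $\eta\ll\eta_0$ and write $\mathcal R=\mathcal R(\omega,\Delta)$.

Reversing $e_n$ in a hidden layer changes the signs of two adjacent spare weights and preserves the problem. We may thus assume $m_l(0)\ge0$ for $l\ge2$. If $\det F(0)>0$, all $m_l(0)$ are then positive.

If $\det F(0)>0$ and $\omega^{L-2}\ge\mathcal R/3$, then (S15) proves the claim. Otherwise, either $\omega^{L-2}<\mathcal R/3$ or, by regularity, $\omega\le\omega_1\le b:=\sqrt{\kappa\Delta}/2$. Since $\alpha_L\le(L-2)/2$, both cases give $\Delta>0$ and
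$$\mathcal R\le C(\Delta\omega^{r-1}+\Delta^{\alpha_L})\le C\sqrt\Delta.\tag{S16}$$
We build one path for Lemma S3 and then apply Lemma S4.

**Correcting the sign.** If $m_1(0)<0$, then $\omega_1\le b$. Move $\gamma_1$ from $-\omega_1$ to $\omega_1$ at speed $\Delta\le w_1$, keeping the other coordinates fixed. This respects (S9) and takes time at most $\Delta^{-1/2}\le C/\mathcal R$. Now $\gamma_l=\omega_l$ for all $l$.

Below, *raising* a level means setting $\gamma_l=(\omega_l^2+u^2)^{1/2}$ with $u$ increasing from zero. Then $|\dot\gamma_l|\le\dot u$.

**Depth $L\ge5$.** Raise all levels together until $u=\eta_0/2$. The differences $\gamma_{l+1}^2-\gamma_l^2$ stay equal to $g_l$. For each $l$, one of the products $\pi_l^\pm$ has at most $r$ factors. The speed $\dot u=\Delta(\Delta+\max\{u,\omega\}^r)$ is therefore allowed. As $r\ge2$, the duration is at most
$$\int_0^\infty\frac{du}{\Delta(\Delta+\max\{u,\omega\}^r)}\le\frac{2}{\max\{\Delta^{2-1/r},\ \Delta\omega^{r-1}\}}\le\frac C{\mathcal R}.$$
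Lemma S3 leaves every spare weight above $\eta_0/4$. By (S15), completion takes bounded time.

**Depth $L=4$.** Here $\mathcal R\le C\Delta$. Raise the two outer levels until $u=b$, at speed $\Delta$. Then raise the two inner levels until $u=b$, at speed $\Delta b$. Each $\gamma_l^2$ increases by at most $b^2=\kappa\Delta/4$, so (S9) holds.

The duration is $b/\Delta+1/\Delta\le C/\Delta$. All spare weights end above $b/2$, and (S15) adds at most $C/\Delta$.

**Depth $L=3$.** Raise the outer levels as for $L=4$. Then raise the middle level at speed $\Delta b$ until $u=(C_0+1)\Delta$, which is below $b$ for small $\eta$. This takes time $O(\Delta^{-1/2})$.

Lemma S3 leaves $m_2>0$ and $m_1,m_3\ge b/2$. All three are $O(\sqrt\Delta)$, because $\omega\le\mathcal R\le C\sqrt\Delta$.

Start the schedule of Lemma S4. By Theorem 1a, the spare weights have velocity $O(\Delta)$ while they are $O(\sqrt\Delta)$. So $m_1,m_3\ge b/4$ for a time $c\Delta^{-1/2}$. During this time $\dot\lambda\ge c\,m_1^2m_3^2\ge c\Delta^2$, and $\lambda$ reaches $c\Delta^{3/2}$. The remaining time is at most $C(\Delta^{3/2})^{-1/3}=C\Delta^{-1/2}$. By (S16), the total is at most $C/\mathcal R$. ∎

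*Proof of Corollary 1.* Let $\Sigma_0=\operatorname{diag}(a^0,0)$ and $Y_l=Z_{l+1}-Z_l^\top$. For the weights (2),
$$D_l=\rho\big(\Sigma_0Y_l+Y_l^\top\Sigma_0+O(\varepsilon+\rho)\big),\qquad m_l(0)=\varepsilon+O(\rho),\qquad g_l=O(\rho(\varepsilon+\rho)).$$
As $Y_l$ varies, $\Sigma_0Y_l+Y_l^\top\Sigma_0$ ranges over all symmetric matrices with zero $(n,n)$ entry. Some of these are invertible, so its determinant is a nonzero polynomial in $Z$. For almost every $Z$, all $L-1$ of these determinants are nonzero.

Fix such a $Z$. Then $\Delta=\Theta(\rho)$, and condition 1 of Definition 2 holds with a fixed $\kappa$. For a large constant $K$, either $\varepsilon\ge K\rho$ and $\det F(0)>0$, or $\omega_1^2=O(\rho^2)\le\kappa\Delta/4$. So condition 2 holds as well.

Since $|\omega-\varepsilon|\le C\rho$ and $\alpha_L\le r\le L-2$, we have $\mathcal R(\omega,\Delta)=\Theta(\mathcal R(\varepsilon,\rho))$. Theorem 2 gives the upper bound. Safe schedules satisfy $\|F\|\le\|F_*\|+\delta$, and $\sigma_n(F_*)>0$, so Theorem 1b gives the lower bound.

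In a wider network, weights supported on the first $n$ coordinates keep that support when $G$ has it. The upper bound thus carries over, and the lower bound holds at every width. ∎

*Proof of Proposition 1.* Let $u=e_n+O(\rho)$ be a unit normal to the range of $F(0)V$, and put $\Phi:=\|W_L^\top u\|^2+\Delta$. Then $\Phi(0)\le C(\varepsilon^2+\rho)$. By Lemma S1, $\Phi(T)\ge c$, and $\sigma_n(W_l)^2\le L\Phi$ for every $l$. Hence $|\det F|\le C\Phi^{L/2}$.

The first $k$ columns of $F$ are constant, are orthogonal to $u$, and span a volume bounded away from zero. Therefore $\|F^\top u\|\le C|\det F|$. By (1),
$$\dot\Phi=2\,u^\top FG^\top u\le C\Phi^{L/2}.$$
Integrating from $C(\varepsilon^2+\rho)$ to $c$ proves the bound. ∎
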